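# Learning Convex Pricing Rules at Finite Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

TEDI, the mechanism-learning algorithm of Ma, Wang, Duan, Cheng and Deng, trains a convex pricing rule against a buyer who samples from a Gibbs distribution with inverse temperature $\beta$. It then offers the rule to a rational buyer. We ask what the rule earns when training succeeds.

We study one of TEDI's own benchmarks: $m$ goods with independent uniform values and duplication cost $1/2$. If $\beta=m^{o(1)}$, then **every** near-maximizer of the training objective earns a vanishing share of the optimal profit. For permutation-invariant rules, this failure persists up to $\beta=m^{1/4}$, and the exponent is sharp. For all near-maximizers to be nearly optimal, $\beta\approx\sqrt m$ is necessary and sufficient, up to a factor $\sqrt{\log m}$. A discount after training restores a dimension-free guarantee. The main tool is a multiscale inequality that bounds a rational buyer's responsiveness by the fluctuations of the Gibbs buyer.

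## 1 Introduction

Differentiable economics searches for mechanisms by gradient methods [4, 17]. A buyer's best response is not differentiable, so it is usually softened during training and restored afterwards. TEDI [13] extends this approach from finite menus to convex pricing rules on the whole cube of lotteries. Its authors prove truthfulness and full expressiveness, and argue that the method is insensitive to the number of goods.

However, expressiveness only says that a good rule is available. It does not say that the training objective prefers that rule.

**Example 1.1 (Overcharging).** *A buyer has independent values $t_j\sim U[0,1]$ for $m$ goods, each of which costs the seller $1/2$. Put $v_j=t_j-1/2$. The seller offers the goods at cost, with an entry fee $P$:*
$$p(x)=\tfrac12\textstyle\sum_jx_j+P\max_jx_j .$$
*A rational buyer accepts fees up to $\sum_jv_j^+\approx m/8$. The Gibbs buyer also gains entropy by entering, and accepts fees up to about $\sum_jv_j/(1-e^{-\beta v_j})$. The two sums differ by $\Theta(m/\beta^2)$, while each fluctuates by $O(\sqrt m)$. For fixed $\beta$ and large $m$, the fee that is best in training is therefore almost always refused.*

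This example concerns a one-parameter family. A universal network might contain a rule that exploits the Gibbs buyer and also serves the rational one. To decide this, we separate the objective from the optimizer.

**Definition 1.2 (Well-Trained Rule (Informal)).** A rule is *well trained* if its training value is within $4\sqrt{m\log m}$ of the supremum over all convex rules. Its *share* is its profit from a rational buyer divided by the optimal profit.

### 1.1 Our Contributions

Our main result, Theorem 3.1, shows that at subpolynomial $\beta$ no convex rule is both well trained and profitable. It holds for every architecture, size and optimizer. Together with Theorems 3.3–3.5, it gives the following picture as $m\to\infty$.

| Inverse temperature | Shares of well-trained rules |
|---|---|
| $\beta=m^{o(1)}$ | All tend to $0$. |
| $\beta=m^\gamma$, $\gamma<1/4$ | All are $O(\gamma)+o(1)$. Those of symmetric rules tend to $0$. |
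| $\beta=m^\gamma$, $1/4\le\gamma<1/2$ | Some tend to $0$ and some to $1$, even among symmetric rules. |
| $\beta/\sqrt m\to\infty$ | All tend to $1$. |

The threshold $\sqrt m$ also holds for revenue without costs. Section 4 shows that a known discounting argument repairs the method. Related works are discussed in Appendix A.1, and the longer proofs are in Appendix B.

## 2 Preliminary

There is one additive buyer with type $t$ uniform on $[0,1]^m$. The outcome space is $\mathcal X=[0,1]^m$, and each unit costs the seller $c$. Unless stated otherwise, $c=1/2$.

We subtract costs from values and prices, writing $v=t-c\mathbf 1$ and $f(x)=p(x)-c\sum_jx_j$. A *rule* is a continuous convex function $f:\mathcal X\to\mathbb R$ with $f(0)=0$. It is *symmetric* if it is invariant under permutations of the goods. The buyer's utility is
$$w_v(x)=\langle v,x\rangle-f(x).$$
Throughout, $\beta\ge1$, logarithms are natural, and $M=\sqrt{m\log m}$.

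**Definition 2.1 (Profit and Training Value).** Let $u(v)=\max_xw_v(x)\ge0$, and let $x^*(v)$ be a measurable maximizer. Let $q_v$ be the probability density on $\mathcal X$ proportional to $e^{\beta w_v}$, and let $\bar x(v)$ be its mean. Define
$$\Pi(f)=\mathbb E_vf(x^*(v)),\qquad \Pi_\beta(f)=\mathbb E_v\mathbb E_{x\sim q_v}f(x).$$
Their suprema over rules are $\mathrm{OPT}$ and $\mathrm{OPT}_\beta$. A rule is *$\tau$-trained* if $\Pi_\beta(f)\ge\mathrm{OPT}_\beta-\tau$, and *well trained* if it is $4M$-trained.

The function $\Pi_\beta$ is TEDI's training objective with the sample average replaced by its expectation. The parameter $\beta$ is called the temperature in [13].

**Remark 2.2.** *This is the setting $U^{0,0.5}_{n,m}$ of [13] with $n=1$. For general $n$, both $\Pi$ and $\Pi_\beta$ are sums over players $i$ of one-buyer quantities averaged over $t_{-i}$. The one-buyer problem therefore contains all the difficulty.*

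### 2.1 Characterization Results

We first determine $\mathrm{OPT}_\beta$ and the properties of rules that approach it. Define the *slack*
$$\sigma(v)=\frac m\beta+\mathbb E_{q_v}w_v(x),\qquad S=\mathbb E\,\sigma(v).$$

**Lemma 2.3 (Deviation Inequality).** *For every $v$ and every $C^1$ map $z:\mathcal X\to\mathcal X$,*
$$\sigma(v)\ge\mathbb E_{q_v}\Big[w_v(z(x))+\frac1\beta\operatorname{div}z(x)\Big].$$
*In particular, the constant map $z=x^*(v)$ gives $\sigma(v)\ge u(v)\ge0$.*

Let $\psi(a)=a/(1-e^{-\beta a})=a^++|a|/(e^{\beta|a|}-1)$, and put
$$W=\mathbb E\,\psi(v_1)=\frac18+\frac2{\beta^2}\int_0^{\beta/2}\frac{a\,da}{e^a-1}.$$
Then $1/8\le W\le1/8+\min\{1,4/\beta^2\}$. The *deficit* of a rule is $D(f)=mW-\Pi_\beta(f)$.

The average allocations of the Gibbs buyer and the rational buyer are
$$\xi(a)=\frac1m\sum_j\mathbb E[\bar x_j(v)\mid v_j=a],\qquad \zeta(a)=\frac1m\sum_j\mathbb E[x^*_j(v)\mid v_j=a].$$
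Both are nondecreasing, with values in $[0,1]$.

**Lemma 2.4 (Consequences of Small Deficit).** *Every rule satisfies $0\le S\le D(f)$. Moreover, for $0<\lambda\le1/2$,*
$$1-\xi(\lambda)+\xi(-\lambda)\le\frac4{\beta\lambda}+\frac{2D(f)}{m\lambda^2}.$$

**Theorem 2.5 (Training Optimum).** *Let $m$ exceed an absolute constant, and let $f_P(x)=P\|x\|_\infty$. If $0<P\le mW-2M$, then $\Pi_\beta(f_P)\ge P-M$. Moreover,*
$$mW-3M\le\mathrm{OPT}_\beta\le mW,\qquad m/8-3M\le\mathrm{OPT}\le m/8.$$

Thus every $\tau$-trained rule has deficit at most $\tau+3M$.

## 3 Profit of Trained Pricing Rules

Two difficulties arise in passing from Example 1.1 to all rules.

**Challenge 1: Options of Negligible Volume.** The rational buyer may choose outcomes that the Gibbs buyer almost never visits. Convexity connects the two, because the Gibbs buyer can move part of the way towards any such outcome. Lemma 2.3 measures her gain from doing so.

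**Challenge 2: Asymmetric Rules.** An arbitrary rule has no evident family of good outcomes to move towards. We generate one by perturbing the buyer's type. At any single perturbation size, the resulting deviation can fail. We show that each failure uses up part of two finite variance budgets, so the deviation cannot fail at every size.

### 3.1 Collapse of All Near-Maximizers

**Theorem 3.1 (Collapse).** *There is an absolute constant $C$ such that, for all $m$, all $\beta\ge1$ and all $\varepsilon\in(0,1)$, every rule with $D(f)\le\varepsilon m/\beta^2$ satisfies*
$$\Pi(f)\le Cm\,\frac{\log(2\beta)}{\log(1/\varepsilon)}.$$

The proof rests on an inequality that holds for every rule, trained or not. For an interval $J=[a,a+\ell]\subseteq[-1/2,1/2]$, put
$$\xi(J)=\xi(a+\ell)-\xi(a),\qquad\omega_J=\mathbb E\big[G\,\zeta(a+\ell\Phi(G))\big].$$
Here $G$ is standard normal, with distribution function $\Phi$. These two numbers measure how strongly the two buyers respond to values in $J$.

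**Proposition 3.2 (Response Inequality).** *If $N\ge1$ is an integer and $m\ell^2\omega_J\ge5\cdot64^{N-1}S$, then*
$$\omega_J\le\frac{32}N\sqrt{\beta\ell\,\xi(J)}.$$

A high training value forces the slack to be small, so $N$ can be large. The rational buyer's average allocation is then nearly independent of her value. Since $\mathbb Ev=0$, such an allocation creates almost no surplus.

### 3.2 Symmetric Rules

Ma et al. suggest building permutation symmetry into the pricing rule. For such rules the bound is much stronger.

**Theorem 3.3 (Symmetric Collapse).** *If $f$ is symmetric and $m\ge8\beta$, then*
$$\Pi(f)\le4\beta^2D(f)+\sqrt m+m\,e^{-m/(128\beta^2)}.$$

### 3.3 The Threshold for Reliable Training

**Theorem 3.4 (Stability).** *Let $c\in[0,1]$ and $0<\delta\le m$. Suppose a random choice $x$ satisfies $\mathbb E[w_v(x)\mid v]\ge u(v)-\delta$. Then*
$$|\mathbb Ef(x)-\Pi(f)|\le27m\,(\delta/\sqrt m)^{1/3}.$$
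*In particular, every rule satisfies $|\Pi_\beta(f)-\Pi(f)|\le27m(\sqrt m/\beta)^{1/3}$.*

**Theorem 3.5 (Sharpness).** *Let $c\in\{0,1/2\}$. There is an absolute constant $c_0>0$ such that, for all large $m$ and all $1\le\beta\le c_0\sqrt{m/\log m}$, some well-trained symmetric rule has $\Pi(f)\le1/m$.*

### 3.4 The Phases

**Corollary 3.6.** *The table in Section 1.1 holds. Its first row holds for all $m^{1-\kappa}$-trained rules, for any fixed $\kappa>0$. If $\beta$ is fixed, it holds for all $o(m)$-trained rules.*

*Proof.* Apply Theorem 3.1 with $\varepsilon=\beta^2(\tau+3M)/m$. This gives the first row and both extensions. It also gives the bound $O(\gamma)+o(1)$ for $\gamma\le1/8$, and that bound is trivial for larger $\gamma$. Theorem 3.3 with $D(f)\le7M$ completes the second row.

For $\gamma\ge1/4$ and large $m$, we have $mW\le m/8+M$. By Theorem 2.5, the rule $f_P$ with $P=m/8-2M$ is then well trained. Its share tends to $1$ (see Appendix B.3). Theorem 3.5 supplies the other half of the third row. The last row follows from Theorem 3.4. ∎

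## 4 A Dimension-Free Repair

Discounting the markup after training removes the failure. The argument is the standard one of [3, 14], combined with $\sigma\ge u$.

**Proposition 4.1.** *Let $v$ have any distribution on $[-1,1]^m$, let $\beta>1$, and put $\eta=\beta^{-1/2}$. Every $\tau$-trained rule satisfies*
$$\Pi((1-\eta)f)\ge\mathrm{OPT}-\tau-4m/\sqrt\beta.$$

*Proof.* Let $h$ be a rule. Let one buyer choose $x$ under $h$ and another choose $x'$ under $(1-\eta)h$. Suppose they have the same type, and that one is rational while the other is a Gibbs buyer.

The Gibbs buyer's expected utility is within $m/\beta$ of her maximum. Adding the two optimality inequalities gives $\eta\,\mathbb Eh(x')\ge\eta\,\mathbb Eh(x)-m/\beta$. The two assignments of roles yield
$$\Pi((1-\eta)h)\ge(1-\eta)(\Pi_\beta(h)-m\eta),\qquad\Pi_\beta((1-\eta)h)\ge(1-\eta)(\Pi(h)-m\eta).$$
The second inequality gives $\mathrm{OPT}_\beta\ge(1-\eta)(\mathrm{OPT}-m\eta)$. Apply the first to $h=f$ and use $\mathrm{OPT}\le m$. ∎

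## 5 Conclusions and Future Works

As it stands, TEDI's objective requires $\beta$ to grow polynomially with the number of goods. With a discount, $\beta$ can depend only on the desired accuracy per good. Our results are asymptotic and the constant in Theorem 3.1 is large. They do not contradict the experiments of [13], where $m\le40$ and the final $\beta$ is at least $512$.

Three questions remain open:

1. For $0<\gamma<1/4$, we bound the share of asymmetric rules by $O(\gamma)$. Does it tend to zero?
2. For $1/4\le\gamma<1/2$, what happens when the training tolerance is much smaller than $M$?
3. How do the thresholds change with one-time production costs, which couple the players?

## Appendix A. Omitted Contents

### A.1 Related Works

**Softened Objectives.** The closest result we know is Lemma 19 of Hertrich, Tao and Végh [10]. For priors with bounded density, it bounds the gap between softmax revenue and true revenue by a quantity proportional to the menu size. It gives no bound for a continuum of options.

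Theorem 3.4 treats only the uniform prior, but is independent of the menu size. The proof of its first assertion does not use convexity. It therefore also covers a softmax over $K$ options, with $\delta=(\log K)/\beta$. We know of no earlier result showing that all near-maximizers of a softened objective fail.

**Approximate Best Responses.** Discounting appears in [3], where it is credited to Nisan, and is developed in [9, 14]. These guarantees concern a modified menu, whereas Theorem 3.4 concerns the original one. Balseiro, Besbes and Castro [2] study what a seller gains from approximate incentive constraints.

**Many Independent Goods.** The near-optimality of two-part tariffs for rational buyers goes back to Armstrong [1]. Without costs, near-optimal menus of linear size can be computed efficiently [12]. The failure studied here comes from the training objective, since our instances have very simple near-optimal mechanisms.

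**Log-Concave Measures.** The inequality $\sigma\ge u$ is known [7, 11]. Lemma 2.3 is the infinitesimal form of the usual transport proof of the Brunn–Minkowski inequality. Conditioning on Gaussian observations, as in Appendix B.4, is the idea of stochastic localization [5, 6].

### A.2 Cited Results

Besides the Hoeffding and Efron–Stein inequalities and Birkhoff's theorem, we use three results.

- **Prékopa [16].** Marginals of log-concave densities are log-concave.
- **Hargé [8].** Suppose the density of $X$ is a log-concave function times a Gaussian density with covariance $\rho^2\mathrm{Id}$. Then $\mathbb Eh(X-\mathbb EX)\le\mathbb Eh(\rho B)$ for every convex $h$, where $B$ is standard Gaussian.
- **Dvoretzky–Kiefer–Wolfowitz [15].** The empirical distribution function of $m$ independent samples is uniformly within $a$ of the true one, except with probability at most $2e^{-2ma^2}$.

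## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 2.3

For small $\epsilon>0$, the map $x\mapsto(1-\epsilon)x+\epsilon z(x)$ is injective, has positive Jacobian, and maps $\mathcal X$ into itself. A change of variables and the concavity of $w_v$ give
$$\int_{\mathcal X}e^{\beta w_v}\ge\int_{\mathcal X}e^{\beta(1-\epsilon)w_v(x)+\beta\epsilon w_v(z(x))}\det\big((1-\epsilon)\mathrm{Id}+\epsilon\,\nabla z(x)\big)\,dx.$$
Equality holds at $\epsilon=0$, so the derivative of the right side there is nonpositive. That is,
$$\mathbb E_{q_v}\big[\beta w_v(z(x))-\beta w_v(x)+\operatorname{div}z(x)-m\big]\le0.\qquad∎$$

### B.2 Proof of Lemma 2.4

Let $g(b)=1/(1-e^{-b})-1/b$. This is the mean of the density on $[0,1]$ proportional to $e^{by}$, and $g'(b)$ is its variance. We have $g(-b)=1-g(b)\le1/b$ for $b>0$. The function $g'$ is even, and it decreases on $[0,\infty)$ by the classical inequality $\cosh y\le(\sinh y/y)^3$.

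*A variance comparison.* Let $\nu$ be a log-concave density on $[0,1]$, and let $\nu_0$ be the density proportional to $e^{by}$ with the same mean. The set $\{\nu\ge\nu_0\}$ is an interval, with endpoints $y_1,y_2$, say. Hence $(y-y_1)(y-y_2)(\nu-\nu_0)\le0$. Integrating shows that the variance of $\nu$ is at most that of $\nu_0$.

*A bound on the Gibbs response.* Fix $j$ and $v_{-j}$, and let $\mu(b)$ be the value of $\bar x_j$ when $\beta v_j=b$. The marginal of $x_j$ is log-concave and has variance $\mu'(b)$. The comparison gives $\mu'\le g'(g^{-1}(\mu))$, so $g^{-1}\circ\mu$ is 1-Lipschitz. Therefore, for $b\ge0$,
$$\mu(b)-\mu(-b)\le\sup_y\,[g(y+2b)-g(y)]=g(b)-g(-b).$$
Averaging over $j$ and $v_{-j}$ gives
$$\Gamma(a):=g(\beta a)-g(-\beta a)-\xi(a)+\xi(-a)\ge0\qquad(0\le a\le1/2).$$

*Decomposing the deficit.* We have $\Pi_\beta(f)=\mathbb E\langle v,\bar x\rangle+m/\beta-S$ and $\psi(a)=ag(\beta a)+1/\beta$. Hence
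$$D(f)=S+m\int_0^{1/2}a\,\Gamma(a)\,da,$$
which proves $S\le D(f)$.

Finally, $1-\xi(a)+\xi(-a)$ is nonincreasing and at most $\Gamma(a)+2/(\beta a)$. Multiply by $a$ and integrate over $[0,\lambda]$ to obtain
$$\frac{\lambda^2}2\big(1-\xi(\lambda)+\xi(-\lambda)\big)\le\frac{D(f)}m+\frac{2\lambda}\beta.\qquad∎$$

### B.3 Proof of Theorem 2.5

Fix $v$ and draw $x$ from the Gibbs distribution of $f_P$. Let $r$ be $\|x\|_\infty$ plus an independent exponential variable of rate $\beta P$. The joint density of $(x,r)$ is proportional to
$$e^{\beta\langle v,x\rangle-\beta Pr}\,\mathbf 1\{x\in[0,\min(r,1)]^m\}.\tag{1}$$
On $(0,1)$, the log-density of $r$ has derivative
$$\beta\Big(\sum_j\frac{v_j}{1-e^{-\beta rv_j}}-P\Big)\ge\beta\Big(\sum_j\psi(v_j)-P\Big).$$

Each $\psi(v_j)$ lies in an interval of length $1/2$. By Hoeffding's inequality, $\sum_j\psi(v_j)\ge mW-M$ except with probability $m^{-8}$. For such $v$, the derivative is at least $\beta M$. Conditionally on $r<1$, the variable $1-r$ is then stochastically dominated by an exponential variable of rate $\beta M$. Thus $\mathbb E(1-r)^+\le1/(\beta M)$, and
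$$P\,\mathbb E_{q_v}\|x\|_\infty=P\,\mathbb Er-1/\beta\ge P-P/M-1.$$
Since $P\le2m$ and $f_P\ge0$, we get $\Pi_\beta(f_P)\ge P-M$ for large $m$. Taking $P=mW-2M$ gives the lower bound on $\mathrm{OPT}_\beta$. The upper bound is $D(f)\ge0$.

For the rational buyer, $f(x^*)\le\langle v,x^*\rangle\le\sum_jv_j^+$, so $\mathrm{OPT}\le m/8$. Under $f_P$ she pays the fee whenever $\sum_jv_j^+>P$. For $P=m/8-2M$, this fails with probability at most $m^{-8}$, so $\Pi(f_P)\ge m/8-3M$. ∎

### B.4 Proof of Proposition 3.2

Assume $\omega_J>0$, since otherwise there is nothing to prove.

**Setup.** Let $I=\{j:v_j\in J\}$ and $T(y)=a+\ell\Phi(y)$. Conditionally on $(I,v_{I^c})$, realize $v_I=T(G)$ coordinatewise. Here $G=G(1)$ is the endpoint of a standard Brownian motion $G(\cdot)$ in $\mathbb R^I$. Vectors in $\mathbb R^I$ are padded with zeros, and $|\cdot|_I$ is the Euclidean norm of the coordinates in $I$. Put
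$$A=\mathbb E\langle G,x^*(v)\rangle=m\ell\,\omega_J,\qquad Z_s=\mathbb E\big[x^*(v)\mid I,v_{I^c},(G(r))_{r\le1-s}\big]\in\mathcal X.$$

Given $v$, draw $x\sim q_v$ independently of the Brownian path. For an independent standard Gaussian $B'$ in $\mathbb R^I$, let
$$e(\theta)=\mathbb E\,\big|x_I-\mathbb E[x_I\mid v,\theta x_I+B']\big|^2.$$
Since $\partial\bar x_j/\partial v_j=\beta\operatorname{Var}_{q_v}(x_j)$,
$$e(\theta)\le\mathbb E\sum_{j\in I}\operatorname{Var}_{q_v}(x_j)=m\,\xi(J)/\beta.\tag{2}$$

**Claim.** *Let $s\in(0,1]$ satisfy $\ell sA\ge5S$. Put*
$$\theta=\beta\ell\sqrt s,\qquad R^2=\mathbb E|Z_{s/64}-Z_s|_I^2,\qquad Q^2=e(\theta)-e(8\theta).$$
*Then $RQ\ge A/(64\beta\ell)$.*

We first deduce the proposition. Its hypothesis allows $s=64^{-k}$ for $0\le k<N$. By orthogonality of martingale increments, the corresponding values of $R^2$ sum to at most $\mathbb E|I|/4=m\ell/4$. The values of $Q^2$ telescope, and by (2) they sum to at most $m\xi(J)/\beta$. Cauchy–Schwarz gives
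$$\frac{Nm\,\omega_J}{64\beta}\le\frac m2\sqrt{\frac{\ell\,\xi(J)}\beta},$$
as required. We prove the claim in four steps.

**Step 1: Good outcomes from a perturbed type.** Put $L=\ell sA/2$. Call a random outcome $Z\in\mathcal X$ *admissible* if
$$\mathbb E\,w_v(Z)\ge-L\qquad\text{and}\qquad\mathbb E|Z-Z_s|_I^2\le R^2.$$

Let $B,B_1$ be fresh independent standard Gaussians in $\mathbb R^I$, and put
$$G'=G(1-s)+\sqrt{63s/64}\,B+\sqrt{s/64}\,B_1.$$
Obtain $v'$ from $v$ by replacing $v_I$ with $T(G')$. Let $Z^\circ$ be the average of $x^*(v')$ over $B_1$. Its further average over $B$ is $Z_s$.

The triples $(I,Z_s,Z^\circ)$ and $(I,Z_s,Z_{s/64})$ have the same law, so $\mathbb E|Z^\circ-Z_s|_I^2=R^2$. Regressing $B$ on $G'$ gives
$$\mathbb E\langle B,Z^\circ-Z_s\rangle=\mathbb E\langle B,x^*(v')\rangle=\sqrt{63s/64}\,A\ge0.99\sqrt s\,A.\tag{3}$$
In particular, $R>0$.

Next we bound the utility. Since $u(v')\ge0$, we have $w_v(x^*(v'))\ge-\langle v'-v,x^*(v')\rangle$. Condition on $(I,v_{I^c})$. The pairs $(G_j,G'_j)$ are independent across $j\in I$, and each is exchangeable with correlation $1-s$. The function $h_j(G'_j)=\mathbb E[x_j^*(v')\mid G'_j]$ is nondecreasing. The function $T$ is nondecreasing and $0.4\ell$-Lipschitz. Hence
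$$\begin{aligned}\mathbb E[(v'_j-v_j)x_j^*(v')]&=\tfrac12\mathbb E\big[(T(G'_j)-T(G_j))(h_j(G'_j)-h_j(G_j))\big]\\&\le0.2\ell\;\mathbb E\big[(G'_j-G_j)(h_j(G'_j)-h_j(G_j))\big]\\&=0.4\ell s\;\mathbb E[G_jh_j(G_j)].\end{aligned}$$
Summing over $j\in I$ and removing the conditioning gives $\mathbb Ew_v(x^*(v'))\ge-0.4\ell sA$. By concavity of $w_v$, the same bound holds for $Z^\circ$ and $Z_s$. So $Z^\circ$ is admissible, and $Z_s$ satisfies both constraints strictly.

**Step 2: A width functional.** Let $H=(v,Z_s)$. For a square-integrable random vector $y\in\mathbb R^I$, define
$$\mathcal W(y)=\sup_{Z\text{ admissible}}\mathbb E\langle y,Z-Z_s\rangle.$$
This functional is sublinear, and $\mathcal W(y)\le R\,(\mathbb E|y|^2)^{1/2}$.

Replacing $Z$ by $\mathbb E[Z\mid H,y]$ preserves admissibility and the objective. So $Z$ may be taken to be a Borel function of $(H,y)$, and $\mathcal W(y)$ depends only on the law of $(H,y)$. Write $\mathcal W_0$ for its value when $y$ is standard Gaussian given $H$. By (3),
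$$\mathcal W_0\ge0.99\sqrt s\,A.\tag{4}$$

We also need *monotonicity in the convex order*. Suppose that, given $H$, every convex function has expectation at $y$ no larger than at $y'$. Then $\mathcal W(y)\le\mathcal W(y')$.

To see this, note that the program defining $\mathcal W(y')$ is concave, has two constraints, and is strictly feasible. Lagrange duality gives $\alpha,\alpha'\ge0$ with $\mathcal W(y')=\mathbb E\,h_H(y')$, where
$$h_H(y)=\max_{z\in\mathcal X}\Big[\langle y,z-Z_s\rangle+\alpha(w_v(z)+L)+\alpha'(R^2-|z-Z_s|_I^2)\Big].$$
The function $h_H$ is convex, so $\mathcal W(y)\le\mathbb Eh_H(y)\le\mathbb Eh_H(y')=\mathcal W(y')$.

**Step 3: The width of the Gibbs fluctuations.** With fresh standard Gaussians $B_2,B_3$, put
$$Y'=8\theta x_I+B_2,\qquad Y=Y'/8+\sqrt{63/64}\,B_3=\theta x_I+B'.$$
Here $B'$ is standard Gaussian given $(H,x)$. Let $\hat x=\mathbb E[x_I\mid v,Y]$ and $\hat x'=\mathbb E[x_I\mid v,Y']$. Since $Y$ is a noisy version of $Y'$, we have $\mathbb E|\hat x'-\hat x|^2=e(\theta)-e(8\theta)=Q^2$.

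Given $(H,Y')$, the density of $x_I$ is a log-concave function times a Gaussian density with covariance $(8\theta)^{-2}\mathrm{Id}$. Its mean is $\hat x'$. Hargé's theorem and monotonicity give $\mathcal W(x_I-\hat x')\le\mathcal W_0/(8\theta)$. By sublinearity,
$$\mathcal W(x_I-\hat x)\le RQ+\frac{\mathcal W_0}{8\theta}.\tag{5}$$

**Step 4: The deviation.** Let $B$ be standard Gaussian given $(H,x,Y,Y')$, and put $y=B+4\theta(x_I-\hat x)$. Since $\mathbb E[y\mid H,B]=B$, Jensen's inequality and monotonicity give $\mathcal W(y)\ge\mathcal W_0$.

Fix $\eta>0$. Choose an admissible $Z=F(H,y)$, with $F$ Borel and $\mathcal X$-valued, such that $\mathbb E\langle y,Z-Z_s\rangle\ge\mathcal W_0-\eta$. By (5) and the definition of $\mathcal W$,
$$\mathbb E\langle B,Z-Z_s\rangle\ge\tfrac12\mathcal W_0-4\theta RQ-\eta,\qquad\mathbb E\langle B',Z-Z_s\rangle\ge-\mathcal W_0.\tag{6}$$

For fixed $H$, let $z(x)$ be the average of $Z$ over $B$ and $B'$. If $\varphi$ denotes the standard Gaussian density, then
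$$z(x)=\iint F(H,y)\,\varphi\big(y-4\theta(x_I-\hat x(v,Y))\big)\,\varphi(Y-\theta x_I)\,dy\,dY.$$
Both $F$ and $\hat x$ are bounded, so $z$ is a smooth map into $\mathcal X$. It depends only on $x_I$. Differentiating the two Gaussian factors gives
$$\operatorname{div}z(x)=\mathbb E\big[\langle4\theta B+\theta B',Z-Z_s\rangle\mid H,x\big].$$
Subtracting $Z_s$ here changes nothing, because $B$ and $B'$ have conditional mean zero.

Concavity gives $\mathbb Ew_v(z(x))\ge\mathbb Ew_v(Z)\ge-L$. Apply Lemma 2.3 for each $H$, average, use (6), and let $\eta\to0$. We obtain
$$\beta S\ge-\beta L+\theta\mathcal W_0-16\theta^2RQ.$$
Now substitute (4), $L=\ell sA/2$, $S\le\ell sA/5$ and $\theta=\beta\ell\sqrt s$:
$$16\beta^2\ell^2s\,RQ\ge(0.99-0.5-0.2)\,\beta\ell sA\ge\beta\ell sA/4.$$
This proves the claim. ∎

### B.5 Proof of Theorem 3.1

Let $K=\lceil\log_2\beta\rceil+1$, so that $1/(4\beta)<2^{-K}\le1/(2\beta)$. Consider the $2K+1$ intervals
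$$[-2^{-K},2^{-K}]\qquad\text{and}\qquad\pm[2^{-k-3},2^{-k}]\quad(1\le k\le K).$$
Each has length $\ell\ge1/(5\beta)$.

**Each interval has a small response.** The central interval has $\beta\ell\,\xi(J)\le1$. Every other interval has the form $\pm[\lambda,8\lambda]$ with $\lambda\ge1/(32\beta)$. For these, Lemma 2.4 gives
$$\beta\ell\,\xi(J)\le7\beta\lambda\Big(\frac4{\beta\lambda}+\frac{2\varepsilon}{\beta^2\lambda^2}\Big)\le476.$$

If $\omega_J\le125\sqrt\varepsilon$, then $\omega_J\le125/\log(1/\varepsilon)$. Otherwise, $S\le\varepsilon m/\beta^2$ implies $m\ell^2\omega_J\ge5\varepsilon^{-1/2}S$. Proposition 3.2 then applies with $N=1+\lfloor\log_{64}\varepsilon^{-1/2}\rfloor$. In both cases,
$$\omega_J\le C'/\log(1/\varepsilon)\tag{7}$$
for an absolute constant $C'$.

**The responses bound the profit.** Individual rationality and integration by parts give
$$\Pi(f)\le m\int_{-1/2}^{1/2}b\,\zeta(b)\,db=m\int_{-1/2}^{1/2}\Big(\frac18-\frac{b^2}2\Big)d\zeta(b).$$

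For $J=[a,a+\ell]$, put $\Lambda_J(b)=\operatorname{dist}(b,\mathbb R\setminus J)/\ell$. The identity $\mathbb E[G\mathbf 1\{G>y\}]=\varphi(y)$ gives
$$\omega_J=\int_J\varphi\Big(\Phi^{-1}\Big(\frac{b-a}\ell\Big)\Big)d\zeta(b)\ge\frac12\int\Lambda_J\,d\zeta.$$
The inequality holds because $\varphi\circ\Phi^{-1}$ is concave, nonnegative, and larger than $1/4$ at $1/2$.

Finally, $\sum_J\Lambda_J(b)\ge1/8-b^2/2$ throughout $[-1/2,1/2]$:

- If $|b|\le2^{-K-2}$, the central interval contributes at least $3/8$.
- If $2^{-k-2}\le|b|\le2^{-k-1}$ with $1\le k\le K$, an interval of index $k$ contributes at least $1/7$.
- If $|b|\ge1/4$, an interval of index $1$ contributes at least $1/2-|b|\ge1/8-b^2/2$.

Thus $\Pi(f)\le2m\sum_J\omega_J$. Since $2K+1=O(\log(2\beta))$, inequality (7) completes the proof. ∎

### B.6 Proof of Theorem 3.3

Almost surely the values are distinct. Relabel the goods so that $v_1<\dots<v_m$, and write $y=x^*(v)$. Then $y_1\le\dots\le y_m$, since otherwise a swap would raise the buyer's utility.

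Let $h=\lceil m/(4\beta)\rceil\le\lfloor m/2\rfloor$. Let $\rho$ be the mean of the $h$ largest coordinates of $y$ minus the mean of the $h$ smallest. Subtracting a median $y_{\rm med}$ gives
$$\langle v,y\rangle\le\frac12\sum_j|y_j-y_{\rm med}|+\Big|\sum_jv_j\Big|\le\frac{m\rho}4+\Big|\sum_jv_j\Big|.\tag{8}$$

With $e_j$ the standard basis vectors, define
$$z(x)=y+\frac12\sum_{j=1}^{m-h}\frac{1+x_j-x_{j+h}}2\,(y_{j+h}-y_j)(e_j-e_{j+h}).$$
Each index occurs in at most two terms, so $z(x)$ is the image of $y$ under a doubly stochastic matrix. By Birkhoff's theorem, it is a convex combination of permutations of $y$. Hence $z(x)\in\mathcal X$ and $f(z(x))\le f(y)$. Lemma 2.3 gives
$$\sigma(v)\ge u(v)+\frac12\sum_{j=1}^{m-h}(y_{j+h}-y_j)\Big(\frac1\beta-(v_{j+h}-v_j)\Big).$$

Apply the Dvoretzky–Kiefer–Wolfowitz inequality with accuracy $1/(16\beta)$. Except with probability $2e^{-m/(128\beta^2)}$, every $j$ satisfies
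$$v_{j+h}-v_j\le\frac hm+\frac1{8\beta}\le\frac1{2\beta}.$$
In that case $\sigma(v)\ge h\rho/(4\beta)\ge m\rho/(16\beta^2)$. By (8), the profit is then at most $4\beta^2\sigma(v)+|\sum_jv_j|$. In the exceptional case it is at most $m/2$. Take expectations, using $\sigma\ge0$, $S\le D(f)$ and $\mathbb E|\sum_jv_j|\le\sqrt m$. ∎

### B.7 Proof of Theorem 3.4

In this proof, write $\bar x=\mathbb E[x\mid v]$. Profit is surplus minus utility, so
$$|\mathbb Ef(x)-\Pi(f)|\le\delta+|\mathbb E\langle v,\bar x-x^*\rangle|.\tag{9}$$
Put $\eta=(\delta/\sqrt m)^{1/3}$. The right side of (9) is at most $2m$, so we may assume $\eta\le1/4$.

On $[-c,1-c]$, define
$$\chi(a)=a\,\min\Big\{1,\frac{a+c}\eta,\frac{1-c-a}\eta\Big\}.$$
It vanishes at both endpoints. For uniform $a$, it satisfies
$$|\chi|\le1,\quad|\chi'|\le2/\eta,\quad\mathbb E\chi'=0,\quad\mathbb E\chi'^2\le9/\eta,\quad\mathbb E|a-\chi(a)|\le2\eta.$$

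Let $\epsilon=\eta^2/\sqrt m$. The maps $a\mapsto a\mp\epsilon\chi(a)$ are increasing bijections of the interval. Define $v^\pm$ coordinatewise by $v^\pm\mp\epsilon\chi(v^\pm)=v$. Then $v^\pm$ has density $L_\pm(v)=\prod_j(1\mp\epsilon\chi'(v_j))$, and
$$\|v^\pm-v\mp\epsilon\chi(v)\|_1\le2m\epsilon^2/\eta=2\eta^3.$$

Both $y=\bar x$ and $y=x^*$ satisfy $\langle y,v^\pm-v\rangle\le u(v^\pm)-u(v)+\delta$. Use one sign for each of the two choices of $y$, in both ways, and add. This gives
$$\epsilon\,|\mathbb E\langle\chi(v),\bar x-x^*\rangle|\le\mathbb E\big[u\,(L_++L_--2)\big]+2\delta+4\eta^3.\tag{10}$$

The function $u$ is 1-Lipschitz in each coordinate, so $\operatorname{Var}u\le m$ by Efron–Stein. Put $b=\epsilon^2\mathbb E\chi'^2$, so that $mb\le9\eta^3<1$. The variable $L_++L_--2$ has mean zero and second moment
$$2(1+b)^m+2(1-b)^m-4\le4(\cosh(mb)-1)\le4(mb)^2.$$
By Cauchy–Schwarz, the first term on the right of (10) is at most $18\eta^3\sqrt m$. Since $\delta=\eta^3\sqrt m$, we obtain
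$$|\mathbb E\langle\chi(v),\bar x-x^*\rangle|\le24\eta m.$$

Replacing $\chi(v)$ by $v$ costs at most $2\eta m$, and $\delta\le\eta m$. So (9) is at most $27\eta m$. For the Gibbs buyer, Lemma 2.3 allows $\delta=m/\beta$. ∎

### B.8 Proof of Theorem 3.5

**The case $c=1/2$.** Put $k=\lfloor m/8\rfloor$, and let $\operatorname{top}(x)$ be the mean of the $k$ largest coordinates of $x$. Define
$$\eta=\frac1{100\beta},\qquad P=mW-2M,\qquad P'=(1+\eta/4)P,$$
$$f(x)=\max\{P\|x\|_\infty,\;P'\operatorname{top}(x)\}.$$
This is a symmetric rule.

*The rational buyer buys nothing.* For large $m$ we have $P\ge m/8-2M\ge m/16$. If $c_0$ is small enough, it follows that $P'>m/8+M$. Let $V=\sum_jv_j^+$. Except with probability $2m^{-8}$, we have $m/16\le V<P'$.

In that case the weights $v_j^+/V$ sum to $1$ and are at most $1/k$. So every $x\ne0$ satisfies
$$\langle v,x\rangle\le V\operatorname{top}(x)<f(x).$$
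The profit is always at most $m/2$, so $\Pi(f)\le m^{-7}$.

*The Gibbs buyer barely notices the change from $f_P$.* Draw $(x,r)$ from (1) and put $y=x/\min(r,1)$. Given $(v,r)$, the coordinates $y_j$ are independent on $[0,1]$, with densities bounded by $1+\beta/2\le2\beta$. Each therefore exceeds $1-\eta$ with probability at most $1/50$. At most $k/2$ of them do so, except with probability $e^{-\Omega(m)}$.

If $v_j\ge0$, then $y_j\ge1-\eta/2$ with probability at least $\eta/2$. There are at least $m/4$ such $j$, except with probability $e^{-\Omega(m)}$. Hence $\|y\|_\infty\ge1-\eta/2$, except with probability $e^{-\Omega(\sqrt m)}$.

When both events hold, at least half of the $k$ largest coordinates are at most $1-\eta\le(1-\eta/2)\|y\|_\infty$. Thus $\operatorname{top}(x)\le(1-\eta/4)\|x\|_\infty$, and so $f(x)=f_P(x)$.

Since $f\ge f_P$ everywhere, passing from $f_P$ to $f$ can only raise the Gibbs density on $\{f=f_P\}$. Therefore
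$$\Pi_\beta(f)\ge\Pi_\beta(f_P)-Pe^{-\Omega(\sqrt m)}\ge mW-4M,$$
and $f$ is well trained.

**The case $c=0$.** Now $v$ is uniform on $[0,1]^m$, and $\sigma\ge0$ gives $\mathrm{OPT}_\beta\le m/2+m/\beta$. Put
$$P=\frac m2+\frac{m-1}\beta-2M,\qquad f(x)=P\|x\|_\infty+L\Big(\big(1-\tfrac1m\big)\|x\|_\infty-\min_jx_j\Big)^+.$$
If $c_0$ is small enough, then $P\ge m/2+M$. The rational buyer buys only if $\sum_jv_j\ge P$, which has probability at most $m^{-2}$. So $\Pi(f)\le1/m$ for every $L\ge0$.

As $L\to\infty$, each $q_v$ converges in total variation to the Gibbs distribution of $f_P$ conditioned on the cone where the penalty vanishes. On this cone, write $x=ry$ with $\|y\|_\infty=1$. Then $\langle v,y\rangle\ge\sum_jv_j-1$. Given $y$, the density of $r\in[0,1]$ is proportional to
$$r^{m-1}e^{\beta r(\langle v,y\rangle-P)}.$$

Except with probability $m^{-2}$, we have $\sum_jv_j\ge m/2-M$. The log-derivative of this density is then at least $\beta(M-1)$, so $\mathbb E(1-r)\le1/(M-1)$. Since $f\ge P\|x\|_\infty$, a sufficiently large $L$ gives
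$$\Pi_\beta(f)\ge P-M\ge\mathrm{OPT}_\beta-4M.\qquad∎$$
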